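\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pen}{\mathcal{P}^q_{\rho}}
\newcommand{\Mod}{\bar{\mathcal{P}}^q_{\rho}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title[Linearized $\ell_q$ penalty methods with degenerate constraints]{Complexity of linearized $\ell_q$ penalty methods for nonconvex optimization with regular or degenerate equality constraints}
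\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the linearized $\ell_q$ penalty method, $q\in(1,2]$, for nonconvex problems with $n$ variables and $m$ nonlinear equality constraints. Under the linear independence constraint qualification (LICQ), El Bourkhissi and Necoara proved that it finds an $\epsilon$-first-order solution in $\mathcal O(\epsilon^{-2-(q-1)/q})$ iterations. We remove LICQ and lower the exponent. If the data have smoothness of order $s\ge2$ and the constraint violation has {\L}ojasiewicz exponent $\tau\in[0,1]$, where $\tau=1$ imposes no condition, then the method with backtracking needs $\mathcal O(\epsilon^{-\theta})$ iterations, with
\[
\theta=\min\Big\{2+\tau,\ (1+\tau)\Big(1+\frac{d-1}{s-1}\Big)\Big\}.
\]
Here $d=n$ in general, while $\tau=0$ and $d=n-m$ under LICQ. For infinitely differentiable data the exponent is arbitrarily close to $1+\tau$. For analytic data it is strictly below $2$ without any constraint qualification. The constants depend on the dimension. Worst-case examples show that the exponent is exact in several regimes.
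\end{abstract}

\maketitle

\noindent\textbf{Keywords:} nonconvex optimization, degenerate constraints, linearized $\ell_q$ penalty, near-critical values, iteration complexity.

\noindent\textbf{Mathematics Subject Classification (2020):} 68Q25, 90C26, 90C30.

\section{Introduction}

\noindent Nonlinear equality constraints describe dynamics in control, orthogonality in matrix optimization and model structure in statistics and learning. Their Jacobian may lose rank, for instance when equations are redundant or express complementarity. Penalty methods remain well defined in this situation. In this paper we bound the number of iterations of a Gauss--Newton penalty method in terms of the degeneracy of the constraints and the smoothness of the data.

\medskip
\noindent\textit{Related work:}
The linearized $\ell_q$ penalty method (qLP) is due to El Bourkhissi and Necoara \cite{EN}, who had earlier treated $q=2$ in \cite{ENquad}. They assume compact level sets, locally Lipschitz first derivatives, a nearly feasible starting point, and LICQ on a compact set containing the iterates. Their main theorem gives an $\epsilon$-first-order solution in $\mathcal O(\epsilon^{-2-(q-1)/q})$ outer iterations. The order $\mathcal O(\epsilon^{-2})$ is known for an exact penalty method whose penalty parameter stays bounded \cite{CGT11}. Recently, Zuo, Lin, Liu and Xu \cite{ZLLX} obtained it for a smoothed exact penalty, under a local Polyak--{\L}ojasiewicz (PL) condition on the constraints. With second derivatives and LICQ one can reach $\mathcal O(\epsilon^{-3/2})$, see e.g.\ \cite{DO}.

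Without a constraint qualification the bounds are weaker. The classical quadratic penalty method needs $\tilde{\mathcal O}(\epsilon^{-4})$ first-order or $\tilde{\mathcal O}(\epsilon^{-5/2})$ second-order evaluations \cite{GG}. The estimate $\mathcal O(\rho^{1/q}\epsilon^{-2})$ of \cite{EN}, used with the penalty parameter $\rho=\epsilon^{-q}$, gives $\mathcal O(\epsilon^{-3})$. The bound $\mathcal O(\epsilon^{-2})$ in \cite{CGT14} concerns a weaker criterion, in which the residual is scaled by the size of the multiplier.

The exponent $2$ cannot be improved for Lipschitz gradients if the dimension grows with $1/\epsilon$ \cite{CDHS}. Over convex sets this barrier persists for deterministic first-order methods under higher-order smoothness \cite{HMT}. In fixed dimension, better exponents are available on boxes or on the whole space for algorithms that search away from the descent trajectory \cite{Vav,ZSS,Fixed}. We also fix the dimension, but we keep the qLP step unchanged.

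\medskip
\noindent\textit{Contributions:} We analyze qLP with a backtracking choice of the regularization parameter.

(i) We prove a complexity bound that needs no constraint qualification (Theorem \ref{thm:main}). Some of the resulting exponents of $1/\epsilon$ are listed below, where $\nu>0$ is arbitrary.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
constraints & Lipschitz gradients & smoothness of order $s$ & $\mathcal C^\infty$ data\\\hline
LICQ & $2$ & $\min\{2,1+\frac{n-m-1}{s-1}\}$ & $1+\nu$\\
PL condition & $2$ & $\min\{2,1+\frac{n-1}{s-1}\}$ & $1+\nu$\\
arbitrary & $3$ & $\min\{3,2+\frac{2(n-1)}{s-1}\}$ & $2+\nu$
\end{tabular}
\end{center}
For arbitrary analytic constraints and a $\mathcal C^\infty$ objective, the exponent is strictly below $2$. It is therefore smaller than the exponents obtained \emph{with} a regularity condition in \cite{EN,CGT11,ZLLX}.

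(ii) Under the hypotheses of \cite{EN}, the factor $\epsilon^{-(q-1)/q}$ disappears for every $q$. With Lipschitz gradients only, this brings qLP to the order of \cite{CGT11,ZLLX}. The exponent falls below $2$ when $s>n-m$, and below the second-order exponent $3/2$ when $s>2(n-m)-1$. The algorithm uses first derivatives only and does not know $s$.

(iii) We give lower bounds for the method. The exponent $1+\tau$ is exact on $\mathcal C^\infty$ data for $\tau=0,\frac12,\frac23,\frac34,\dots$ and $\tau=1$ (Theorem \ref{thm:smooth}). For finite $s$, the exponent $\theta$ is exact under LICQ. It is also exact for $\tau=1$ and $n\ge3$ when the regularization has the size $\rho^{1/q}$ prescribed in \cite{EN} (Theorem \ref{thm:finite}).

\medskip
Our analysis borrows several ideas. Covering near-critical values by means of local Taylor polynomials is Yomdin's proof of the quantitative Sard theorem \cite{Yom}. We apply it to a primal--dual function, because the penalty function is in general not twice differentiable and its derivatives grow with $\rho$. The selection of definable curves follows Kurdyka \cite{Kur}; see also \cite{Crit}. Passing from a short prox-linear step to a nearby point of small slope is an argument of Drusvyatskiy and Lewis \cite{DL}, which we use to bound the multipliers. The examples for finite $s$ are quantitative forms of Whitney's example \cite{Whi}. Extension theorems were used to build slow instances for gradient descent in \cite{Du}.

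\medskip
Section \ref{sec:prob} states the assumptions and Section \ref{sec:alg} describes the method. Section \ref{sec:conv} proves the upper bounds and Section \ref{sec:low} the lower bounds. All lemmas are proved in the Appendix.

\section{Problem formulation and preliminaries}\label{sec:prob}

\noindent Let $f:\R^n\to\R$ and $F:\R^n\to\R^m$, with $n\ge2$. We deal with the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad F(x)=0 .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $J_F$ for the Jacobian, and
\[
l_f(y;x)=f(x)+\langle\nabla f(x),y-x\rangle,\qquad l_F(y;x)=F(x)+J_F(x)(y-x).
\]
Fix $q\in(1,2]$ and put $q^*=q/(q-1)$. For $\rho\ge1$ define
\[
\Phi(v)=\frac\rho q\|v\|_q^q,\qquad \Pen(x)=f(x)+\Phi(F(x)),\qquad \varphi(x)=\|F(x)\|_q .
\]
The conjugate of $\Phi$ is $\Phi^*(\lambda)=\rho^{1-q^*}\|\lambda\|_{q^*}^{q^*}/q^*$. Both functions are $\mathcal C^1$, and $\nabla\Phi^*$ is the inverse of $\nabla\Phi$. Moreover,
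\begin{equation}\label{eq:dual}
\|\nabla\Phi(v)\|_{q^*}=\rho\|v\|_q^{q-1},\qquad \langle\nabla\Phi(v),v\rangle=\rho\|v\|_q^q .
\end{equation}
H\"older continuity of $\nabla\Phi$ gives, as in \cite[Section 3]{EN},
\begin{equation}\label{eq:holder}
\Phi(v+w)\le\Phi(v)+\langle\nabla\Phi(v),w\rangle+\tfrac3q\, m^{(2-q)/2}\rho\|w\|^q .
\end{equation}

For a real $s\ge2$, a function is of class $\cH^s$ if its derivatives of order $\lceil s\rceil-1$ exist and are H\"older continuous with exponent $s+1-\lceil s\rceil$. Its $\cH^s$ norm is the sum of this H\"older constant and the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$. Thus $s=2$ means Lipschitz first derivatives, which is the setting of \cite{EN}.

\begin{assumption}\label{as:level}
The level sets of $f$ are compact, and the starting point satisfies $\Pen(x_0)\le\bar P$ for a number $\bar P$ independent of $\rho$.
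\end{assumption}

\begin{assumption}\label{as:smooth}
The functions $f$ and $F$ are of class $\cH^s$ on every ball, for some $s\ge2$.
\end{assumption}

\noindent The condition on $x_0$ holds for a feasible point and for the initialization in \cite{EN}. Put $\bar f=\min f$ and $\cS^0=\{x:f(x)\le\bar P\}$. The method decreases $\Pen$, so its iterates stay in $\cS^0$. We let $\cS\subseteq\cS^0$ be any compact set that contains the iterates. The choice $\cS=\cS^0$ is always possible.

\begin{definition}\label{def:tau}
The constraints \emph{have exponent} $\tau\in[0,1)$ if there are $\sigma,\delta>0$, independent of $\rho$, such that
\begin{equation}\label{eq:loj}
\|\nabla\varphi(x)\|\ge\sigma\varphi(x)^\tau\qquad\text{whenever }\dist(x,\cS)\le\delta\text{ and }0<\varphi(x)\le\delta .
\end{equation}
By convention, all constraints have exponent $\tau=1$.
\end{definition}

\noindent For $\tau=0$ and $q=2$ this is the PL condition used in \cite{GG,ZLLX}. It allows rank-deficient Jacobians.

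\begin{lemma}\label{lem:tau}
\emph{(a)} If LICQ holds at every feasible point of $\cS$, then there are $\sigma,\delta>0$ such that $\|J_F(x)^Tu\|\ge\sigma\|u\|$ for all $u$, whenever $\dist(x,\cS)\le\delta$ and $\varphi(x)\le\delta$. In particular, the constraints have exponent $0$.

\emph{(b)} If $F$ is real analytic, then the constraints have some exponent $\tau<1$, with $\cS=\cS^0$.
\end{lemma}

\begin{definition}
A point $x$ is an \emph{$\epsilon$-first-order solution} of \eqref{eq:prob} if there is $\lambda\in\R^m$ with
\[
\|\nabla f(x)+J_F(x)^T\lambda\|\le\epsilon,\qquad\|F(x)\|\le\kappa\epsilon,
\]
where $\kappa$ does not depend on $\epsilon$.
\end{definition}

\noindent This is the conclusion of the main theorem of \cite{EN}. The residual is not scaled by $\|\lambda\|$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,m,s,q,\tau,\sigma,\delta$, the parameters $\mu,\underline\beta$ introduced below, and bounds for $\bar P-\bar f$, for $\cS^0$ and for the $\cH^s$ norms of the data on balls. They never depend on $\epsilon$, $\rho$ or the iteration counter.

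\section{A linearized $\ell_q$ penalty method with backtracking}\label{sec:alg}

\noindent The Gauss--Newton model of $\Pen$ at $x$ is the convex function $\Mod(y;x)=l_f(y;x)+\Phi(l_F(y;x))$. The \emph{trial} at $x$ with parameter $\beta\ge1$ consists of
\[
p=\argmin_{p'\in\R^n}\Big\{\Mod(x+p';x)+\frac\beta2\|p'\|^2\Big\},\quad
v=l_F(x+p;x),\quad \lambda=\nabla\Phi(v),\quad \eta=\beta\|p\|.
\]
Its optimality condition is
\begin{equation}\label{eq:opt}
\nabla f(x)+J_F(x)^T\lambda=-\beta p,
\end{equation}
so $\eta$ is the stationarity residual of $(x,\lambda)$. The trial is \emph{accepted} if
\begin{equation}\label{eq:test}
\Pen(x+p)\le\Mod(x+p;x)+\frac\beta2\|p\|^2,
\end{equation}
and \emph{rejected} otherwise. The step and the test are those of \cite{EN}, where backtracking is also suggested. We restart the search from $\underline\beta$ at each iteration.

\begin{algorithm}[ht]
\caption{qLP with backtracking}\label{alg}
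\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $\rho\ge1$, $\underline\beta\ge1$, $\mu>1$.
\For{$k=0,1,2,\dots$}
\State let $\beta_k$ be the first of $\underline\beta,\mu\underline\beta,\mu^2\underline\beta,\dots$ whose trial at $x_k$ is accepted
\State denote this trial by $(p_k,v_k,\lambda_k,\eta_k)$ and set $x_{k+1}=x_k+p_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $M_f=\max_{\cS^0}\|\nabla f\|$ and $A=\bar P-\bar f+M_f^2/2$. Fix a closed ball $\mathcal B$ containing all points within distance $\sqrt{2A}+\sqrt n$ of $\cS^0$. All Taylor estimates for $f$ and $F$ are made in $\mathcal B$.

\begin{lemma}[Trial steps]\label{lem:trial}
Let Assumptions \ref{as:level} and \ref{as:smooth} hold and let $\Pen(x)\le\bar P$. Every trial at $x$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(v)+\frac\beta2\|p\|^2\le A$. Hence $x+p\in\mathcal B$, $\|v\|_q\le C\rho^{-1/q}$ and $\|\lambda\|\le C\rho^{1/q}$.
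\item[(b)] If it is accepted, then $\Pen(x+p)\le\Pen(x)-\frac\beta2\|p\|^2$.
\item[(c)] If it is rejected, then $\beta\le C\big(1+\|\lambda\|+\rho\|p\|^{2(q-1)}\big)$ and $\beta\le C\rho^{1/q}$.
\item[(d)] The residual $\eta$ is a nondecreasing function of $\beta$.
\end{enumerate}
\end{lemma}

\noindent Consequently, Algorithm \ref{alg} is well defined and $\beta_k\le C\rho^{1/q}$. An iteration uses one evaluation of $(\nabla f,J_F)$ and $\mathcal O(1+\log\rho)$ trials. The values $P_k=\Pen(x_k)$ satisfy
\begin{equation}\label{eq:descent}
\bar f\le P_k\le\bar P,\qquad P_k-P_{k+1}\ge\frac{\beta_k}2\|p_k\|^2=\frac{\eta_k\|p_k\|}2=\frac{\eta_k^2}{2\beta_k}.
\end{equation}
The analysis in \cite{EN} uses the bound $\beta_k\le C\rho^{1/q}$ at every iteration. The next lemma leads to a smaller bound whenever the step is short.

\begin{lemma}[Multipliers of short steps]\label{lem:mult}
Let Assumptions \ref{as:level} and \ref{as:smooth} hold and let the constraints have exponent $\tau$. Put $\bar\tau=\max\{\tau,\frac12\}$ and write $\rho=\xi^{-(q-1+\tau)}$ with $\xi\in(0,1]$. If a trial at an iterate satisfies $\eta\le1$ and $\|p\|\le\mu\xi^{\bar\tau}$, then
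\[
\|v\|_q\le C\xi,\qquad\|\lambda\|\le C\xi^{-\tau}.
\]
For $\tau=1$ these bounds hold for every trial.
\end{lemma}

\section{Convergence analysis}\label{sec:conv}

\noindent The usual argument divides $\bar P-\bar f$ by the decrease in one iteration. We improve it by showing that short steps occur only when $P_{k+1}$ lies in a small subset of $[\bar f,\bar P]$. This subset is described through the primal--dual function
\[
\cL(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle-\Phi^*(\lambda).
\]
Only the explicit term $\Phi^*$ contains $\rho$ and the nonsmooth powers. We can therefore approximate $f$ and $F$ by polynomials and keep $\Phi^*$ exact.

\begin{lemma}[Near-critical values]\label{lem:sard}
There is $N_0=N_0(n,m,s,q)$ with the following property. Let $\tilde f,\tilde F$ be polynomial maps of degree less than $s$, let $\rho\ge1$, and put $\tilde\cL(x,\lambda)=\tilde f(x)+\langle\lambda,\tilde F(x)\rangle-\Phi^*(\lambda)$. Let $Q$ be an axis-parallel cube of side $h$ and let $\Lambda,a,b>0$. Then the image under $\tilde\cL$ of
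\[
Z=\{(x,\lambda):\ x\in Q,\ \|\lambda\|\le\Lambda,\ \|\nabla_x\tilde\cL\|\le a,\ \|\nabla_\lambda\tilde\cL\|\le b\}
\]
is covered by $N_0$ intervals of length $nha+2m\Lambda b$.
\end{lemma}

\noindent We call the closed cells of the grid $h\mathbb Z^n$ \emph{$h$-cubes}. Assumptions \ref{as:level} and \ref{as:smooth} are in force in the next two lemmas.

\begin{lemma}[Counting short steps]\label{lem:count}
Let $\Lambda\ge1$, $\omega>0$, $r\in(0,1]$ and $h=r^{1/(s-1)}$. Let $\mathcal K$ be a set of iterations such that
\[
\|\lambda_k\|\le\Lambda,\quad\beta_k\le\Lambda,\quad\|p_k\|\le r,\quad P_k-P_{k+1}\ge\omega\qquad\forall k\in\mathcal K.
\]
If the points $x_{k+1}$, $k\in\mathcal K$, lie in a union of $N$ $h$-cubes, then $|\mathcal K|\le CN(1+\Lambda rh/\omega)$.
\end{lemma}

\noindent One can always take $N\le Ch^{-n}$. Under LICQ fewer cubes suffice.

\begin{lemma}\label{lem:cover}
Let LICQ hold at every feasible point of $\cS$, and fix $K>0$. For $h\in(0,1]$, the set $\{x\in\cS:\varphi(x)\le Kh\}$ meets at most $Ch^{-(n-m)}$ $h$-cubes, where $C$ also depends on $K$.
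\end{lemma}

\subsection{Global convergence rates}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:level} and \ref{as:smooth} hold and let the constraints have exponent $\tau\in[0,1]$. Put $d=n-m$ if $\tau=0$, $m<n$ and LICQ holds at every feasible point of $\cS$. Otherwise put $d=n$. Define
\begin{equation}\label{eq:theta}
\theta=\min\Big\{2+\tau,\ (1+\tau)\Big(1+\frac{d-1}{s-1}\Big)\Big\}.
\end{equation}
For $\epsilon\in(0,1]$, run Algorithm \ref{alg} with $\rho=\epsilon^{-(q-1+\tau)}$. Then at most $C\epsilon^{-\theta}$ indices $k\ge0$ have $\eta_k>\epsilon$. All other indices satisfy
\begin{equation}\label{eq:kkt}
\|\nabla f(x_k)+J_F(x_k)^T\lambda_k\|\le\epsilon,\qquad\|F(x_k)\|\le C\epsilon,\qquad\|\lambda_k\|\le C\epsilon^{-\tau}.
\end{equation}
In particular, an $\epsilon$-first-order solution of \eqref{eq:prob} is found within $\mathcal O(\epsilon^{-\theta})$ iterations.
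\end{theorem}

\begin{proof}
If $\eta_k\le\epsilon$, then $\|p_k\|\le\epsilon\le\epsilon^{\bar\tau}$, so Lemma \ref{lem:mult} applies with $\xi=\epsilon$. Together with \eqref{eq:opt} and $F(x_k)=v_k-J_F(x_k)p_k$, it gives \eqref{eq:kkt}.

For later use, we count the remaining indices when $\rho=\xi^{-(q-1+\tau)}$ with any $\xi\in(0,1]$. We require $\xi=\epsilon$ only in the case $d=n-m$. We claim that
\begin{equation}\label{eq:general}
\#\{k:\eta_k>\epsilon\}\le C\xi^{-2\bar\tau}+C\min\Big\{\xi^{-\tau}\epsilon^{-2},\ \big(\xi^{-\tau}\epsilon^{-1}\big)^{1+\frac{d-1}{s-1}}\Big\}.
\end{equation}
Since $2\bar\tau\le1+\tau\le\theta$, the theorem follows by taking $\xi=\epsilon$.

\emph{Large residuals and long steps.} If $\eta_k>1$, then \eqref{eq:descent} gives $P_k-P_{k+1}\ge c\rho^{-1/q}\ge c\xi\ge c\xi^{2\bar\tau}$. If $\|p_k\|>\xi^{\bar\tau}$, it gives $P_k-P_{k+1}\ge\xi^{2\bar\tau}/2$. Hence there are at most $C\xi^{-2\bar\tau}$ iterations of these two kinds. It remains to count
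\[
\mathcal K=\{k:\ \epsilon<\eta_k\le1,\ \|p_k\|\le\xi^{\bar\tau}\}.
\]

\emph{The regularization on $\mathcal K$.} Let $k\in\mathcal K$ and suppose $\beta_k>\underline\beta$. The trial $(p',v',\lambda',\eta')$ with parameter $\beta'=\beta_k/\mu$ was rejected. By Lemma \ref{lem:trial}(d), $\eta'\le\eta_k\le1$, and thus $\|p'\|\le\mu\|p_k\|\le\mu\xi^{\bar\tau}$. Lemma \ref{lem:mult} gives $\|\lambda'\|\le C\xi^{-\tau}$. Also,
\[
\rho\|p'\|^{2(q-1)}\le C\rho\,\xi^{q-1}=C\xi^{-\tau}.
\]
Lemma \ref{lem:trial}(c) now yields $\beta'\le C\xi^{-\tau}$. Lemma \ref{lem:mult} also applies to the accepted trial. Therefore, with $\Lambda=C\xi^{-\tau}\ge1$,
\begin{equation}\label{eq:onK}
\beta_k\le\Lambda,\qquad\|\lambda_k\|\le\Lambda,\qquad\varphi(x_{k+1})\le\|v_k\|_q+C\|p_k\|^2\le C\xi\qquad\forall k\in\mathcal K.
\end{equation}
By \eqref{eq:descent}, $|\mathcal K|\le2(\bar P-\bar f)\Lambda\epsilon^{-2}$. This is the first term of the minimum in \eqref{eq:general}.

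\emph{Grouping by step length.} For $k\in\mathcal K$ we have $\epsilon/\Lambda<\|p_k\|\le1$. So $\mathcal K$ is the union of the sets
\[
\mathcal K_r=\{k\in\mathcal K:\ r/2<\|p_k\|\le r\},\qquad r\in\{1,\tfrac12,\tfrac14,\dots\},\quad r>\epsilon/\Lambda .
\]
On $\mathcal K_r$ the decrease is at least $\omega=r\max\{\epsilon,r\}/8$. Let $h=r^{1/(s-1)}\ge r$. The points $x_{k+1}$, $k\in\mathcal K_r$, lie in at most $Ch^{-d}$ $h$-cubes. This is clear if $d=n$. If $d=n-m$, then $\Lambda$ is a constant and $\xi=\epsilon<\Lambda h$, so it follows from \eqref{eq:onK} and Lemma \ref{lem:cover}. Since $\Lambda h\ge\max\{\epsilon,r\}$, Lemma \ref{lem:count} gives
\[
|\mathcal K_r|\le Ch^{-d}\Big(1+\frac{\Lambda h}{\max\{\epsilon,r\}}\Big)\le\frac{C\Lambda\, r^{-(d-1)/(s-1)}}{\max\{\epsilon,r\}} .
\]
If $d\ge2$, we bound the denominator below by $\epsilon$ and sum the geometric series over $r>\epsilon/\Lambda$. This gives $|\mathcal K|\le C(\Lambda/\epsilon)^{1+(d-1)/(s-1)}$. If $d=1$, then $\Lambda$ is a constant. We bound the denominator below by $r$ and get $|\mathcal K|\le C/\epsilon$. This proves \eqref{eq:general}.
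\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption \ref{as:level} hold. With the corresponding choice of $\rho$ in Theorem \ref{thm:main}, Algorithm \ref{alg} finds an $\epsilon$-first-order solution within the following numbers of iterations:
\begin{enumerate}
\item[(a)] $\mathcal O(\epsilon^{-2})$, if $\nabla f$ and $J_F$ are locally Lipschitz and LICQ holds at the feasible points of $\cS$;
\item[(b)] $\mathcal O(\epsilon^{-1-\tau-\nu})$ for every $\nu>0$, if $f,F\in\mathcal C^\infty$ and the constraints have exponent $\tau\in[0,1]$;
\item[(c)] $\mathcal O(\epsilon^{-\theta})$ for some $\theta<2$, if $f\in\mathcal C^\infty$ and $F$ is real analytic.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Lemma \ref{lem:tau}(a) and $s=2$. For (b), take $s$ large in \eqref{eq:theta}. Part (c) follows from (b) and Lemma \ref{lem:tau}(b).
\end{proof}

\begin{remark}\label{rem:beta}
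The proof of Theorem \ref{thm:main} uses $\underline\beta$ only through $1\le\underline\beta\le C\epsilon^{-\tau}$; note that $\epsilon^{-\tau}\le\rho^{1/q}$. So $\underline\beta$ may depend on $\epsilon$ within this range. For $\tau=1$ this includes $\underline\beta=\rho^{1/q}$, which is the order of the explicit regularization rule in \cite{EN}.
\end{remark}

\begin{remark}
Like the main theorem of \cite{EN}, Theorem \ref{thm:main} counts outer iterations with exact subproblem solutions. The bound with exponent $2+\tau$ uses no covering argument. The constant in the other bound contains $N_0$ and a covering number of $\cS^0$, and it may grow very fast with the dimension. That bound describes the behavior on a given problem as $\epsilon\to0$.
\end{remark}

\subsection{Choosing $\rho$ when the exponent is unknown}
Suppose that $x_0$ is feasible. For $\rho=1,2,4,\dots$, run Algorithm \ref{alg} from $x_0$ until $\eta_k\le\epsilon$. Stop at the first stage whose last trial satisfies $\|v_k\|_q\le\epsilon$. The point $x_k$ is then an $\epsilon$-first-order solution. This procedure uses no information about $\tau$ or $s$.

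\begin{corollary}
Let Assumptions \ref{as:level} and \ref{as:smooth} hold, and let the constraints have exponent $\tau$ with $\cS=\cS^0$. As $\epsilon\to0$, the procedure takes $\mathcal O(\epsilon^{-\theta}\log(1/\epsilon))$ iterations in total, where $\theta$ is given by \eqref{eq:theta} with $d=n$.
\end{corollary}

\begin{proof}
Write $\rho=\xi^{-(q-1+\tau)}$ and let $C'\ge1$ be the constant of Lemma \ref{lem:mult}. At the first stage with $C'\xi\le\epsilon$ we have $\xi\ge c\epsilon$. If $\tau<1$ and $\epsilon$ is small, the last step of this stage has $\|p_k\|\le\epsilon\le\xi^{\bar\tau}$. If $\tau=1$, the lemma needs no condition on the step. In both cases $\|v_k\|_q\le\epsilon$. So there are $\mathcal O(\log(1/\epsilon))$ stages, all with $\xi\ge c\epsilon$. By \eqref{eq:general}, each takes $\mathcal O(\epsilon^{-\theta})$ iterations.
\end{proof}

\section{Worst-case examples}\label{sec:low}

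\noindent As usual in worst-case analysis, the examples depend on $\epsilon$. We call a family of problems and starting points \emph{uniform} if it satisfies the hypotheses of Theorem \ref{thm:main} with constants independent of $\epsilon$. Put
\[
\mathcal R(x)=\min_\lambda\|\nabla f(x)+J_F(x)^T\lambda\| .
\]
A point with $\mathcal R(x)>\epsilon$ is not an $\epsilon$-first-order solution. In each dimension we fix a $\mathcal C^\infty$ function $\chi\ge0$ that vanishes when $\|x\|_\infty\le2$ and equals $\|x\|^2$ outside a compact set. Throughout this section $\epsilon$ is sufficiently small.

\subsection{Infinitely differentiable data}
The factor $\epsilon^{-\tau}$ comes from the curvature of the constraints, weighted by a large multiplier. In the next example, an oscillation of period two prevents backtracking from avoiding this factor.

\begin{theorem}\label{thm:smooth}
Let $n=3$, $m=1$, and let $\tau=1$ or $\tau=1-1/j$ with an integer $j\ge1$. Fix $\underline\beta$ and $\mu$. There is a family of $\mathcal C^\infty$ problems with exponent $\tau$, uniform for every $s$, on which Algorithm \ref{alg} with $\rho=\epsilon^{-(q-1+\tau)}$ has $\mathcal R(x_k)>\epsilon$ for all $k\le c\epsilon^{-1-\tau}$.
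\end{theorem}

\begin{proof}
Write $x=(w,y,z)$. For $\tau=0$ take $f=2\epsilon w+\chi$, $F=y$ and $x_0=0$. While $|w|\le1$, the step is $(-2\epsilon/\underline\beta,0,0)$ and $\mathcal R=2\epsilon$. This proves the claim for $\tau=0$.

Let $\tau>0$. Put $\psi(y)=y^j$ if $\tau<1$, and $\psi(y)=\epsilon y$ if $\tau=1$. At $y_0=\epsilon^{1-\tau}$ we have $\psi(y_0)=\epsilon$ and $\psi'(y_0)\le C\epsilon^\tau$. Let $\beta$ be the smallest number $\mu^i\underline\beta$ that is at least $\epsilon^{-\tau}$. Define, in this order,
\[
\zeta=\epsilon^{2+2\tau},\quad\lambda=\Phi'(\epsilon-\tfrac32\zeta),\quad a=\frac{2\beta}\lambda,\quad z_0=\sqrt{\zeta/a},\quad b=\lambda\psi'(y_0),\quad g=\sqrt\mu\,\lambda az_0 .
\]
Then $\lambda=(1+o(1))\epsilon^{-\tau}$, $2\le a\le3\mu$, $0<b\le C$ and $\epsilon<g\le C\epsilon$. Take
\[
f(x)=gw-by+\chi(x),\qquad F(x)=\psi(y)+\frac a2z^2,\qquad x_0=(0,y_0,z_0).
\]
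We have $\Pen(x_0)\le C$. If $\tau<1$, then $2\tau\ge1$, so $|F|^\tau\le|y|^{j-1}+(az^2/2)^\tau\le C\|\nabla F\|$ on bounded sets. Hence the family is uniform.

Consider a point $x=(w,y_0,z)$ with $|w|\le1$ and $z=\pm z_0$, and a trial with parameter $\beta'\in[1,\beta]$. By \eqref{eq:opt}, its step and multiplier satisfy
\[
p'=-\frac1{\beta'}\big(g,\ (\lambda'-\lambda)\psi'(y_0),\ \lambda'az\big).
\]
Moreover, $\lambda'$ is the fixed point of the nonincreasing map
\[
D(u)=\Phi'\Big(F(x)-\frac1{\beta'}\langle\nabla F(x),\nabla f(x)+u\nabla F(x)\rangle\Big).
\]
Thus $|\lambda'-\lambda|\le|D(\lambda)-\lambda|$. A direct computation gives $D(\lambda)=\Phi'(\epsilon+\zeta/2-2\zeta\beta/\beta')$. Therefore $\lambda'=\lambda$ if $\beta'=\beta$, and $\lambda'=\lambda(1+\mathcal O(\epsilon^{1+\tau}))$ uniformly in $\beta'$. It follows that
\[
\|p'\|\le C\epsilon,\qquad|p'_y|\le C\epsilon^{1+\tau}<y_0,\qquad\|p'\|^2=(1+\mu+o(1))(p'_z)^2 .
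\]
Since $f$ is affine on $[-2,2]^3$, the test \eqref{eq:test} reads $E\le\frac{\beta'}2\|p'\|^2$, where $E=\Phi(F(x+p'))-\Phi(v')$. By convexity of $\Phi$, and of $\psi$ on $[0,\infty)$,
\[
E\ge\lambda'\big(F(x+p')-v'\big)\ge\lambda'\frac a2(p'_z)^2=(1+o(1))\beta(p'_z)^2 .
\]
As $(1+\mu)/(2\mu)<1$, every $\beta'\le\beta/\mu$ is rejected. For $\beta'=\beta$ the step is $(-g/\beta,0,-2z)$, and
\[
E=\Phi(\epsilon+\tfrac12\zeta)-\Phi(\epsilon-\tfrac32\zeta)=(1+o(1))\,2\lambda\zeta=(1+o(1))\beta(p'_z)^2 .
\]
As $(1+\mu)/2>1$, this trial is accepted.

Hence $x_k=(-kg/\beta,\,y_0,\,(-1)^kz_0)$ for all $k\le\beta/g$, and $\beta/g\ge c\epsilon^{-1-\tau}$. Since $F$ does not depend on $w$, these points have $\mathcal R(x_k)\ge g>\epsilon$.
\end{proof}

\subsection{Finite smoothness}
Here we fold a long, shallow valley into a bounded set. The first lemma supplies its shape. In both lemmas $d\ge1$ is any integer, and the constants depend only on $d$ and $s$.

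\begin{lemma}\label{lem:path}
For each $j\ge1$ there is a self-avoiding nearest-neighbor path $u_0,\dots,u_{T_j}$ in $\mathbb Z^d\cap[0,M_j]^d$ such that
\[
3^{jd}-1\le T_j\le C3^{jd},\qquad|i-i'|\le C\|u_i-u_{i'}\|^s\quad\forall i,i'.
\]
Moreover, $M_j\le CT_j^{1/\min\{d,s\}}$ if $s\ne d$, and $M_j\le CT_j^{1/d}\log T_j$ if $s=d$.
\end{lemma}

\begin{lemma}\label{lem:valley}
Let $e=(1,\dots,1)/\sqrt d$. There are $c_1\in(0,1)$ and $C_1$ with the following property. For $j\ge3$ and $0<h\le T_j^{-1/s}$, there exist a function $W$ of $\cH^s$ norm at most $C_1$ on $\R^d$, an open set $\cV\subset[-h,hM_j+h]^d$ and a point $y_0\in\cV$ such that:
\begin{enumerate}
\item[(a)] On $\cV$ we have $\frac12h^{s-1}\le\|\nabla W\|\le3h^{s-1}$. If $d\ge3$, then also $\dist(\nabla W,\R e)\ge\frac18h^{s-1}$.
\item[(b)] Let $0<\alpha\le c_1$. Suppose that a sequence starting at $y_0$ satisfies, whenever $y_k\in\cV$,
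\[
y_{k+1}=y_k-\alpha_k(\nabla W(y_k)+w_k),\qquad0<\alpha_k\le\alpha,\quad\|w_k\|\le c_1h^{s-1}.
\]
Then $y_k\in\cV$ for all $k\le c_1T_jh^{2-s}/\alpha$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:finite}
Let $s\ge2$ and let $\theta$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item[(a)] Let $\tau=0$ and $d=n-m\ge1$, with $s\ne d$. There is a uniform family, satisfying LICQ everywhere, on which Algorithm \ref{alg} with any $\rho$ has $\mathcal R(x_k)>\epsilon$ for all $k\le c\underline\beta\epsilon^{-\theta}$. Here $c$ does not depend on $\underline\beta$. For $s=d$ the same holds with the bound divided by $\log^d(1/\epsilon)$.
\item[(b)] Let $\tau=1$, $m=1$ and $d=n\ge3$. There is a uniform family on which Algorithm \ref{alg} with $\rho=\epsilon^{-q}$ and $\underline\beta=\rho^{1/q}$ has $\mathcal R(x_k)>\epsilon$ for all $k\le c\epsilon^{-\theta}$, with $c$ independent of $\epsilon$.
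\end{enumerate}
\end{theorem}

\begin{proof}
Given small numbers $h,H>0$, we apply Lemma \ref{lem:valley} with the largest $j$ such that $h^sT_j\le1$ and $HM_j\le1$. One of these inequalities fails for $j+1$, so Lemma \ref{lem:path} gives
\begin{equation}\label{eq:T}
T_j\ge c\min\{h^{-s},H^{-\min\{d,s\}}\}.
\end{equation}
If $s=d$, the second term is to be divided by $\log^d(1/H)$.

(a) Write $x=(y,z)\in\R^d\times\R^m$ and take
\[
f(x)=a\big(W(y)+\chi(y)\big)+\tfrac12\|z\|^2,\qquad F(x)=z,\qquad x_0=(y_0,0).
\]
Here $a\in(0,c_1]$ depends only on $d,s,\chi$ and is so small that $\nabla f$ is $1$-Lipschitz. Choose $h=H=(4\epsilon/a)^{1/(s-1)}$. The family is uniform and $\cV\subset(-2,2)^d$.

Every trial is accepted, so $\beta_k=\underline\beta$. The subproblem separates in $y$ and $z$. Thus $z_k=0$, and $y_{k+1}=y_k-(a/\underline\beta)\nabla W(y_k)$ while $y_k\in\cV$. At such points $\mathcal R(x_k)=a\|\nabla W(y_k)\|\ge2\epsilon$. By Lemma \ref{lem:valley}(b) and \eqref{eq:T}, this holds for all
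\[
k\le c\underline\beta\,h^{2-s-\min\{d,s\}},
\]
with the stated logarithmic loss if $s=d$. Finally, $(\min\{d,s\}+s-2)/(s-1)=\theta$.

(b) Put $\ell=(\epsilon/c_1)^{1/s}$, $h=(32\epsilon\ell)^{1/(s-1)}$ and $H=\ell h$. Then $H^{s-1}=32\epsilon^2/c_1$ and $h^{-s}=\epsilon H^{-s}/c_1$. For $s\le n$ the first term in \eqref{eq:T} is the smaller one. Hence, for every $s$,
\begin{equation}\label{eq:T2}
T_j\ge c\min\{\epsilon H^{-s},H^{-n}\}.
\end{equation}
Let $b=1+C_1+3\sqrt n$ and $U(x)=b-\langle e,x\rangle+W(x/\ell)$, so that $1\le U\le2b$ on $[-3,3]^n$. Fix a smooth cutoff $\vartheta$ that equals $1$ on $[-2,2]^n$ and is supported in $(-3,3)^n$. Take
\[
f(x)=\langle e,x\rangle+\chi(x),\qquad F(x)=\epsilon\,\vartheta(x)\,(qU(x))^{1/q},\qquad x_0=\ell y_0,
\]
with $F=0$ outside $[-3,3]^n$. As a function of $x/\ell$, $(qU)^{1/q}$ has bounded $\cH^s$ norm on $[-3/\ell,3/\ell]^n$. So the $\cH^s$ norm of $F$ is at most $C\epsilon\ell^{-s}\le C$. On $[-2,2]^n$, which contains $\ell\cV$, we have $\Phi(F)=U$ and therefore $\Pen(x)=b+W(x/\ell)$. In particular, the family is uniform.

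Let $x\in\ell\cV$. Then $\|\nabla\Pen(x)\|\le96\epsilon$ and $\frac12\le\|\nabla U(x)\|\le2$. Since $\nabla f=e$ and $\nabla F$ is a positive multiple of $\nabla U$,
\[
\mathcal R(x)=\dist(e,\R\nabla U)=\frac{\dist(\nabla U,\R e)}{\|\nabla U\|}\ge\frac{h^{s-1}}{16\ell}=2\epsilon .
\]
Consider a trial at $x$ with $\beta\ge1/\epsilon$. Strong convexity gives $\|p\|\le\epsilon\|\nabla\Pen(x)\|$. Since $F(x)\ge\epsilon$ and $\|\nabla F(x)\|\le C\epsilon$, we have $l_F(\cdot\,;x)\ge\epsilon/2$ on the segment $[x,x+p]$. On this segment, the Hessian of $\Mod(\cdot\,;x)$ has norm at most $\rho(\epsilon/2)^{q-2}\|\nabla F(x)\|^2\le C$. So \eqref{eq:opt} yields
\[
\|\beta p+\nabla\Pen(x)\|\le C\|p\|\le C\epsilon\|\nabla\Pen(x)\| .
\]
Consequently, $y_k=x_k/\ell$ satisfies the recursion of Lemma \ref{lem:valley}(b), with
\[
\alpha_k=\frac1{\beta_k\ell^2}\le\alpha=\frac\epsilon{\ell^2}=c_1\ell^{s-2}\le c_1,\qquad\|w_k\|\le C\epsilon h^{s-1}\le c_1h^{s-1}.
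\]
Thus $x_k\in\ell\cV$ for all $k\le T_jH^{2-s}$. By \eqref{eq:T2},
\[
T_jH^{2-s}\ge c\min\{\epsilon H^{2-2s},H^{2-s-n}\}\ge c\min\{\epsilon^{-3},\epsilon^{-2-2(n-1)/(s-1)}\}=c\epsilon^{-\theta}.\qedhere
\]
\end{proof}

\begin{remark}
Take $s=2$, $n-m\ge3$, $\rho=\epsilon^{1-q}$ and $\underline\beta=\rho^{1/q}$ in Theorem \ref{thm:finite}(a). The lower bound becomes $c\epsilon^{-2-(q-1)/q}$. Hence the estimate of \cite{EN} is exact when the regularization is kept at the level $\rho^{1/q}$, and Corollary \ref{cor:main}(a) requires the smaller values found by backtracking. Part (b) matches Theorem \ref{thm:main} in the form given in Remark \ref{rem:beta}.
\end{remark}

\section{Conclusions}

\noindent We have bounded the iteration complexity of the linearized $\ell_q$ penalty method in terms of the smoothness of the data and the degeneracy of the constraints. The exponent does not depend on $q$. It is at most $2$ under LICQ, it approaches $1+\tau$ for smooth data, and it is below $2$ for analytic data with no constraint qualification. Our lower bounds concern this method and not all first-order algorithms. For finite $s$, we have not determined in general the exact exponent when $\tau<1$ and LICQ fails, or when $\tau=1$ and $\underline\beta$ is fixed.

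\section*{Appendix}

\noindent Two of the proofs use the structure $\R_{\rm an}^{\R}$, generated over the real field by the restricted analytic functions and all real power functions. By \cite{Mil}, it is o-minimal, and each definable function of one variable is, as $t\downarrow0$, either eventually zero or asymptotic to a nonzero multiple of a real power of $t$. We use definable choice, the $\mathcal C^1$ monotonicity theorem and uniform finiteness, which hold in all o-minimal expansions of the real field \cite[Chapters 3, 6, 7]{vdD}.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:tau}.}
(a) If no such $\sigma,\delta$ existed, compactness would give a feasible $x\in\cS$ and a unit vector $u$ with $J_F(x)^Tu=0$. This contradicts LICQ. Where $\varphi>0$, we have $\nabla\varphi=J_F^Tu$ with $\|u\|\ge\|u\|_{q^*}=1$. This gives \eqref{eq:loj} with $\tau=0$.

(b) Let $\Omega$ be the set of interior points of $\mathcal B$ where $\varphi>0$. It is bounded and open, and $\varphi$ is positive, $\mathcal C^1$ and definable on it. For such a function, \cite[Theorem 1]{Kur} provides $c,\delta>0$ and a positive, strictly increasing, definable $\mathcal C^1$ function $\Psi$ such that $\Psi'(\varphi)\|\nabla\varphi\|\ge c$ on $\Omega\cap\{\varphi<\delta\}$. The derivative $\Psi'$ is definable and integrable near $0$. Hence $\Psi'(t)\le Ct^{-\tau}$ near $0$ for some $\tau\in[0,1)$. Decreasing $\delta$ gives \eqref{eq:loj}. \qed

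\medskip
\noindent\textbf{Proof of Lemma \ref{lem:trial}.}
The subproblem is $\beta$-strongly convex, so
\begin{equation}\label{eq:sc}
\Mod(x+p;x)+\beta\|p\|^2\le\Pen(x).
\end{equation}
Together with \eqref{eq:test}, this proves (b). It also gives
\[
\Phi(v)+\beta\|p\|^2\le\Phi(F(x))+M_f\|p\|\le\bar P-\bar f+\tfrac12M_f^2+\tfrac\beta2\|p\|^2 .
\]
With \eqref{eq:dual}, this proves (a).

For a rejected trial we have $p\ne0$. Apply \eqref{eq:holder} with $w=F(x+p)-v$, which satisfies $\|w\|\le C\|p\|^2$. We obtain
\[
\frac\beta2\|p\|^2<\Pen(x+p)-\Mod(x+p;x)\le C\big(\|p\|^2+\|\lambda\|\|p\|^2+\rho\|p\|^{2q}\big).
\]
This is the first bound in (c). By (a), it implies $\beta\le C(\rho^{1/q}+\rho\beta^{1-q})$, and hence $\beta\le C\rho^{1/q}$.

For (d), let $\beta'<\beta$ have steps $p'$ and $p$. The gradients of the convex model at $x+p'$ and $x+p$ are $-\beta'p'$ and $-\beta p$. Monotonicity gives $\langle\beta p-\beta'p',p'-p\rangle\ge0$. By the Cauchy--Schwarz inequality,
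\[
(\beta\|p\|-\beta'\|p'\|)(\|p'\|-\|p\|)\ge0 .
\]
If $\beta'\|p'\|>\beta\|p\|$, then $\|p'\|>\|p\|$ and this product is negative, a contradiction. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:mult}.}
Let $x$ be the iterate and $t=\|v\|_q$. By \eqref{eq:dual}, it suffices to prove $t\le C\xi$. Lemma \ref{lem:trial}(a) gives $t\le C\rho^{-1/q}$. This settles the case $\tau=1$, and the case where $\xi$ is bounded below by a constant. So let $\tau<1$, let $\xi$ be small, and assume $t>0$. Then $t$ and $R=\mu\xi^{\bar\tau}$ are small as well.

Put $u=\lambda/(\rho t^{q-1})$, so that $\|u\|_{q^*}=1$ and $\langle u,v\rangle=t$. By \eqref{eq:opt} and $\eta\le1$,
\begin{equation}\label{eq:gamma}
\gamma:=\|J_F(x)^Tu\|\le\frac{M_f+1}{\rho t^{q-1}} .
\end{equation}
Choose $L\ge1$ with $\|F(y)-l_F(y;x)\|_q\le L\|y-x\|^2$ on $\mathcal B$, and let $x^+=x+p$. Then $\varphi(x^+)\le t+LR^2$. For $\|y-x^+\|\le R$,
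\[
\varphi(y)\ge\langle u,F(y)\rangle\ge t-\gamma\|y-x^+\|-4LR^2 .
\]
Let $\hat x$ minimize $\varphi(y)+(2\gamma+6LR)\|y-x^+\|$ over this ball, and put $r=\|\hat x-x^+\|$. Comparison with $y=x^+$ gives $(\gamma+6LR)r\le5LR^2$. Hence $r<R$ and
\[
t-9LR^2\le\varphi(\hat x)\le t+LR^2 .
\]
If $t\le18LR^2$, then $t\le C\xi$ because $2\bar\tau\ge1$. Otherwise $\varphi(\hat x)\ge t/2>0$, so $\varphi$ is differentiable at $\hat x$. As $\hat x$ is an interior minimizer, $\|\nabla\varphi(\hat x)\|\le2\gamma+6LR$. For small $\xi$, inequality \eqref{eq:loj} applies at $\hat x$ and yields
\[
\sigma(t/2)^\tau\le2\gamma+6LR .
\]
If $\sigma(t/2)^\tau\le4\gamma$, then \eqref{eq:gamma} gives $\rho t^{q-1+\tau}\le C$, that is, $t\le C\xi$. If not, then $\sigma(t/2)^\tau\le12LR$. For $\tau=0$ this is impossible when $\xi$ is small. For $\tau>0$ it gives $t\le C\xi^{\bar\tau/\tau}\le C\xi$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:sard}.}
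Collect the coefficients of $\tilde f,\tilde F$, the center and side of $Q$, and $\rho,\Lambda,a,b$ in a parameter $\pi$. The sets $Z$ and $I_\pi=\tilde\cL(Z)$ form definable families. Definable choice gives a map $t\mapsto(x(t),\lambda(t))\in Z$ on $I_\pi$, jointly definable in $(\pi,t)$, with $\tilde\cL(x(t),\lambda(t))=t$.

Call $t$ exceptional if it is a boundary point of $I_\pi$, or an interior point with no neighborhood on which this map is $\mathcal C^1$ and each coordinate of its derivative has constant sign (possibly zero). By the monotonicity theorem, there are finitely many exceptional points for each $\pi$. They form a definable family, so their number is bounded independently of $\pi$. Thus $I_\pi$ is a union of at most $N_0$ points and open intervals, and on each interval all coordinates are $\mathcal C^1$ and monotone. There,
\[
1=\langle\nabla_x\tilde\cL,x'\rangle+\langle\nabla_\lambda\tilde\cL,\lambda'\rangle\le a\sum_{i=1}^n|x_i'|+b\sum_{i=1}^m|\lambda_i'| .
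\]
Each $x_i$ has variation at most $h$ and each $\lambda_i$ at most $2\Lambda$. Integration bounds the length of the interval by $nha+2m\Lambda b$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:count}.}
Let $k\in\mathcal K$. By \eqref{eq:opt} and $\nabla\Phi^*(\lambda_k)=v_k$,
\[
\|\nabla_x\cL(x_{k+1},\lambda_k)\|\le C\Lambda r,\qquad\|\nabla_\lambda\cL(x_{k+1},\lambda_k)\|=\|F(x_{k+1})-v_k\|\le Cr^2 .
\]
The Fenchel--Young inequality gives $\cL(x_{k+1},\lambda_k)\le P_{k+1}$. Conversely, \eqref{eq:test} and the identity $\Phi(v_k)=\langle\lambda_k,v_k\rangle-\Phi^*(\lambda_k)$ give
\[
P_{k+1}\le l_f(x_{k+1};x_k)+\langle\lambda_k,v_k\rangle-\Phi^*(\lambda_k)+\tfrac12\Lambda r^2\le\cL(x_{k+1},\lambda_k)+C\Lambda r^2 .
\]
Let $Q$ be an $h$-cube containing $x_{k+1}$; then $Q\subset\mathcal B$. Let $\tilde f,\tilde F$ be the Taylor polynomials of degree $\lceil s\rceil-1$ at its center. On $Q$, their values have error at most $Ch^s=Crh$, and their first derivatives have error at most $Ch^{s-1}=Cr$. Since $r\le h$, at $(x_{k+1},\lambda_k)$ we get
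\[
\|\nabla_x\tilde\cL\|\le C\Lambda r,\qquad\|\nabla_\lambda\tilde\cL\|\le Crh,\qquad|P_{k+1}-\tilde\cL|\le C\Lambda rh .
\]
By Lemma \ref{lem:sard}, the values $P_{k+1}$ with $k\in\mathcal K$ and $x_{k+1}\in Q$ lie in $N_0$ intervals of length $C\Lambda rh$. For $k<k'$ in $\mathcal K$ we have $P_{k+1}\ge P_{k'}\ge P_{k'+1}+\omega$. So each interval contains at most $1+C\Lambda rh/\omega$ of these values. Summing over the $N$ cubes completes the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:cover}.}
Take $\sigma,\delta$ from Lemma \ref{lem:tau}(a) and call the set $X$. If $Kh>\delta$, then $h$ is bounded below and the claim is trivial. Otherwise, let $L_F\ge1$ be a Lipschitz constant of $J_F$ on $\mathcal B$. Cover $X$ by at most $C$ balls of radius $\min\{1,\sigma/(2L_F)\}$ centered in $X$.

Let $x$ be the center of one ball and let $\Pi$ be the orthogonal projector onto $\ker J_F(x)$. For $y,y'$ in this ball,
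\[
\|y-y'\|\le\|\Pi(y-y')\|+\frac{\|J_F(x)(y-y')\|}\sigma\le\|\Pi(y-y')\|+\frac{\|F(y)-F(y')\|}\sigma+\frac12\|y-y'\| .
\]
If $y,y'\in X$, it follows that $\|y-y'\|\le2\|\Pi(y-y')\|+4Kh/\sigma$. The range of $\Pi$ has dimension $n-m$. Hence the part of $X$ in the ball is covered by $Ch^{-(n-m)}$ sets of diameter $Ch$, and each of them meets at most $C$ $h$-cubes. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:path}.}
We insert gaps into Peano's construction. The path of level $j$ will join $0$ to $(M_j,\dots,M_j)$. Level $0$ is a single point, with $M_0=T_0=0$.

Order $\{0,1,2\}^d$ recursively: traverse $\{0,1,2\}^{d-1}$ forward with $a_d=0$, backward with $a_d=1$, and forward with $a_d=2$. This order runs from $0$ to $(2,\dots,2)$. Put $\pi_i(a)=\sum_{l\ne i}a_l$. By induction on $d$, the successor of $a$ is obtained by adding $(-1)^{\pi_i(a)}$ to a single coordinate $a_i$.

Let $g_j=\lceil3^{jd/s}\rceil$ and $Q_a=(M_j+g_j)a+[0,M_j]^d$. In $Q_a$ place a copy of the level $j$ path, reflected in each coordinate $i$ for which $\pi_i(a)$ is odd. When $a_i$ changes by one, $\pi_i$ is unchanged and every other $\pi_l$ changes parity. So the end of each copy faces the start of the next one across a gap. Join them by an axis-parallel segment of length $g_j$, called a connector. This defines the self-avoiding path of level $j+1$, with
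\[
M_{j+1}=3M_j+2g_j,\qquad T_{j+1}=3^dT_j+(3^d-1)g_j .
\]
Since $s\ge2$, these recursions give the stated bounds on $T_j$ and $M_j$. They also give a constant $C_0\ge1$ with $T_{j+1}\le C_0(g_j/2)^s$ for all $j$.

We show by induction that at most $C_0\|u-v\|^s$ edges separate any two vertices $u,v$. Consider level $j+1$. The claim is clear if $u,v$ lie on one connector, so assume they do not. Assign each vertex to the cube containing it or, if it is interior to a connector, to the cube at the nearer end, breaking ties arbitrarily.

Suppose that $u,v$ are assigned to cubes whose indices differ in coordinate $i$. Then $|u_i-v_i|\ge g_j/2$, unless both lie on connectors crossing the same gap in direction $i$. In that case the connectors are distinct, so $u,v$ differ by at least $g_j$ in another coordinate. Either way, $T_{j+1}\le C_0\|u-v\|^s$.

Suppose that $u,v$ are assigned to the same cube, and let $u',v'$ be their projections onto it. These are vertices of the copy in that cube. The vectors $u-u'$ and $v-v'$ are outward normals or zero, and their inner product is nonpositive. Hence
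\[
\|u-v\|^2\ge\|u-u'\|^2+\|u'-v'\|^2+\|v-v'\|^2 .
\]
By induction, at most $\|u-u'\|+C_0\|u'-v'\|^s+\|v-v'\|$ edges separate $u$ and $v$. The first and last terms are integers and $s\ge2$, so this is at most $C_0\|u-v\|^s$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:valley}.}
\emph{The valley.} Round each corner of the path of Lemma \ref{lem:path}, within distance $1/4$ of the vertex, by a copy of one fixed convex planar arc that joins the edges in a $\mathcal C^\infty$ way. We get an embedded $\mathcal C^\infty$ curve $\gamma:[0,T']\to\R^d$, parametrized by arc length, with $T_j/2\le T'\le T_j$. Let $\Gamma=\gamma([1,T'-1])$.

Up to translation, only finitely many configurations occur within distance $2$ of a lattice point. So there is $r_0\in(0,1/8)$, independent of $j$, such that the following holds on the $3r_0$-neighborhood of $\Gamma$. Each $y$ has a unique nearest point $\gamma(t(y))$ on the curve. The functions $t(y)$ and $V(y)=\frac12\|y-\gamma(t(y))\|^2$ are $\mathcal C^\infty$, and their derivatives of orders $1,\dots,\lceil s\rceil$ are bounded by $C$. Finally,
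\[
\nabla V=y-\gamma(t),\qquad\nabla t=\frac{\gamma'(t)}{1-\langle y-\gamma(t),\gamma''(t)\rangle},\qquad\tfrac12\le\|\nabla t\|\le2,\qquad\nabla V\perp\nabla t .
\]
Let $G=V-t$ and let $E$ be the closed $r_0$-neighborhood of $\Gamma$. Put $\cV=h\operatorname{int}E$ and $y_0=h\gamma(2)$, and define $W(y)=h^sG(y/h)$ on $hE$.

\emph{Extension.} For $y,y'\in E$ and a multi-index $\kappa$ with $|\kappa|<s$, we claim that
\begin{equation}\label{eq:whitney}
\Big|\partial^\kappa G(y)-\sum_{|\kappa+\kappa'|<s}\partial^{\kappa+\kappa'}G(y')\frac{(y-y')^{\kappa'}}{\kappa'!}\Big|\le C\|y-y'\|^{s-|\kappa|}.
\end{equation}
If $\|y-y'\|\le r_0$, this is Taylor's theorem. Otherwise it follows from the bounds on the derivatives and from $|G(y)-G(y')|\le C(1+\|y-y'\|^s)$, which is a consequence of Lemma \ref{lem:path}.

By scaling, $W$ satisfies \eqref{eq:whitney} on $hE$ with the same constant. Moreover, $|W|\le h^s(T_j+1)\le2$, and $|\partial^\kappa W|\le C$ for $1\le|\kappa|<s$. Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} states that a bounded jet satisfying these inequalities on a closed set extends to $\R^d$, with an $\cH^s$ bound independent of the set. This gives $W$ and $C_1$.

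\emph{Part (a).} On $E$ we have $\|\nabla G\|^2=\|\nabla t\|^2+2V$, so $\frac12\le\|\nabla G\|\le3$. The unit vector $\gamma'$ has at most two nonzero coordinates. For $d\ge3$, its distance to $\R e$ is therefore at least $1/\sqrt3$. Hence $\dist(\nabla G,\R e)\ge\frac1{2\sqrt3}-r_0\ge\frac18$. Scaling gives (a).

\emph{Part (b).} The points $z_k=y_k/h$ satisfy $z_{k+1}=z_k-a_k(\nabla G(z_k)+\bar w_k)$, where $a_k=\alpha_kh^{s-2}\le c_1$ and $\|\bar w_k\|\le c_1$. Suppose that $V(z_k)\le r_0^2/8$ and $2\le t(z_k)\le T'-2$. Then $z_k\in\operatorname{int}E$, and the step has length at most $4c_1\le r_0$ if $c_1$ is small. We have $\langle\nabla V,\nabla G\rangle=2V$ and $\langle\nabla t,\nabla G\rangle=-\|\nabla t\|^2$. Taylor's theorem gives
\[
V(z_{k+1})\le(1-2a_k)V(z_k)+Cc_1a_k,\qquad\big|t(z_{k+1})-t(z_k)-a_k\|\nabla t(z_k)\|^2\big|\le Cc_1a_k,
\]
with $C$ independent of $c_1$. Choose $c_1\le1/20$ so small that also $Cc_1\le r_0^2/4$. Then $V(z_{k+1})\le r_0^2/8$ and $0\le t(z_{k+1})-t(z_k)\le5\alpha h^{s-2}$. By induction, $y_k\in\cV$ as long as $5\alpha h^{s-2}k\le T'-4$. Since $T_j\ge26$, we have $T'-4\ge T_j/4$, and (b) follows. \qed

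\begin{thebibliography}{99}

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program. 184 (2020), 71--120.

\bibitem{CGT11} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming}, SIAM J. Optim. 21 (2011), 1721--1739.

\bibitem{CGT14} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{On the complexity of finding first-order critical points in constrained nonlinear optimization}, Math. Program. 144 (2014), 93--106; corrigendum, 161 (2017).

\bibitem{DO} N. Dimou and M. J. O'Neill, \emph{A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization}, arXiv:2604.02747.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

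\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, \emph{Error bounds, quadratic growth, and linear convergence of proximal methods}, Math. Oper. Res. 43 (2018), 919--948.

\bibitem{Du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos and A. Singh, \emph{Gradient descent can take exponential time to escape saddle points}, arXiv:1705.10412.

\bibitem{ENquad} L. El Bourkhissi and I. Necoara, \emph{Complexity of linearized quadratic penalty for optimization with nonlinear equality constraints}, arXiv:2402.15639.

\bibitem{EN} L. El Bourkhissi and I. Necoara, \emph{Convergence analysis of linearized $\ell_q$ penalty methods for nonconvex optimization with nonlinear equality constraints}, arXiv:2503.08522.

\bibitem{GG} F. Goyens and G. N. Grapiglia, \emph{Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints}, arXiv:2601.02134.

\bibitem{HMT} H. Hamaguchi, N. Marumo and A. Takeda, \emph{The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness}, arXiv:2612.32206.

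\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48 (1998), 769--783.

\bibitem{Mil} C. Miller, \emph{Expansions of the real field with power functions}, Ann. Pure Appl. Logic 68 (1994), 79--94.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{Vav} S. A. Vavasis, \emph{Black-box complexity of local minimization}, SIAM J. Optim. 3 (1993), 60--80.

\bibitem{Whi} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.

\bibitem{Yom} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann. 264 (1983), 495--515.

\bibitem{ZSS} H. Zhou, M. Sugiyama and T. Suzuki, \emph{Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds}, arXiv:2610.02791.

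\bibitem{ZLLX} S. Zuo, Q. Lin, W. Liu and Y. Xu, \emph{First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization}, arXiv:2611.19887.

\bibitem{Fixed} \emph{Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization}, arXiv:2612.42959.

\bibitem{Crit} \emph{Sets of critical values and a conjecture of Yomdin}, arXiv:2612.45652.

\end{thebibliography}

\end{document}
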